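# Local, Private Histograms of Near-Duplicates: The Exact One-Round Exponent and the Value of a Second Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We study frequency estimation under local differential privacy when similar items are counted together. Each of $n$ users holds a point in a grid of size $d$, with the $\ell_p$ distance for some $1\le p\le 2$. For every query point, the server must report a value between the fraction of users within distance $r$ and the fraction within distance $cr$, up to a small additive error.

For every fixed $c>1$ and privacy parameter $\varepsilon\le 1$, we show that the optimal error of one-round protocols is $\tilde\Theta\big((\varepsilon^2n)^{-\alpha}\big)$, where
$$\alpha=\frac1\pi\arcsin\frac{c^p-1}{c^p+1}.$$
This holds for the worst radius, when the dimension is a sufficiently large power of $\log n$ and $\log d=\mathrm{polylog}(n)$. The protocol uses public coins and one bit per user, and answers each query in polynomial time.

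As $c$ grows, $\alpha=1/2-\Theta(c^{-p/2})$. For $p\in\{1,2\}$ and constant $\varepsilon$, a second round improves the exponent to $1/2-\Theta(c^{-p})$. Under pure privacy, further rounds can improve only the constant in this expression.

The same method determines, up to polylogarithmic factors, the optimal excess error of one-round agnostic learning of high-dimensional halfspaces with fixed margin $\gamma$. With randomized classifiers and unbounded computation, it is $(\varepsilon^2n)^{-(2/\pi)\arctan\gamma}$.

## 1 Introduction

Suppose that the operator of a voice assistant wants to know which requests are popular, without collecting anyone's request. Few people phrase a request in exactly the same way, so a histogram of the raw strings may have no large entry. The operator would rather map requests to vectors and find out where many vectors lie close together. How accurately can this be done if the users do not trust the operator?

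We work in the *local model*, where the server sees only messages that users have randomized on their own devices. Public coins are available, and privacy must hold for every value of them.

**Definition 1.1.** In a *one-round* protocol, user $i$ sends a single message $Q_i(x_i)$ about her item $x_i$. The protocol is $(\varepsilon,\delta)$-LDP if $\Pr[Q_i(x)\in S]\le e^\varepsilon\Pr[Q_i(x')\in S]+\delta$ for all $i,x,x',S$. In an *interactive* protocol, users may speak repeatedly and react to all earlier messages. It is $\varepsilon$-LDP if changing one user's item changes the probability of each transcript by a factor of at most $e^\varepsilon$.

Messages are discrete and protocols halt. We always take $\varepsilon\le1$ and write $N=\varepsilon^2n$.

Items lie in $\mathcal V=\{0,\dots,2^b-1\}^D$, which has size $d$ and carries the $\ell_p$ distance, $1\le p\le2$. The case $b=p=1$ is Hamming space. Let $B(q,r)$ denote a closed ball and $f(S)$ the fraction of users with items in $S$. Given a radius $r$ and a slack $c>1$, we consider three tasks.

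- A **ball oracle** with error $\eta$ is a data structure that returns, for every $q\in\mathcal V$, a value $\hat f(q)$ with
$$f(B(q,r))-\eta\;\le\;\hat f(q)\;\le\;f(B(q,cr))+\eta.$$
- A **succinct ball histogram** is a ball oracle given by a list of centers with values. The answer $\hat f(q)$ is the largest value of a center within a stated distance of $q$, or $0$ if there is none.
- A **densest ball** with error $\eta$ is a point $z\in\mathbb R^D$ with $f(B(z,cr))\ge\max_{q\in\mathcal V}f(B(q,r))-\eta$.

Maximizing an oracle of error $\eta$ over $\mathcal V$ gives a densest ball of error $2\eta$. Lower bounds for the last task therefore apply to all three.

When $cr<1$, balls around grid points contain a single item. Bassily and Smith [BS15] settled this case. The optimal error is $\Theta(\sqrt{\log d/N})$, and it is reached in one round, with one bit per user, in time $\mathrm{poly}(n,\log d)$. For larger radii, local protocols have used locality-sensitive hashing (LSH) to reduce to that case [NS18, Ste20]. They pay an extra power of $n$ that trades off against the slack. We know of no earlier lower bound for these tasks beyond those inherited from ordinary histograms.

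### 1.1 Our Results

Put $C=c^p$ and
$$\alpha(C)=\frac1\pi\arcsin\frac{C-1}{C+1}=\frac12-\frac2\pi\arctan\frac1{\sqrt C}.$$
The slack $c$ is fixed. Multiplicative constants may depend on it, but constants in exponents do not.

**An Efficient One-Round Protocol.** We give a ball oracle that, with probability $1-\beta$, has error
$$O\Big(\sqrt{\log n}\,\Big(\frac{\log(2d/\beta)}{\varepsilon^2n}\Big)^{\alpha(C)}\Big)$$
(Theorem 3.2). Each user sends one bit, and a query takes time $\mathrm{poly}(n,\log d)$. For example, the exponent is $1/6$ in Hamming space with $c=3$, and about $0.205$ in Euclidean space with $c=2$.

The protocol approximates the indicator of a ball by a signed mixture of the kernels $e^{-\lambda\|x-q\|_p^p}$. Its noise is proportional to the total absolute weight of the mixture. We obtain a mixture of essentially minimum weight from a conformal map.

**A Matching Lower Bound.** Every one-round $(\varepsilon,\delta)$-LDP protocol with $\delta\le1/(100n)$ has error $\Omega(N^{-\alpha(C)}/\sqrt{\log N})$ at some radius (Theorem 5.3). This holds for the densest ball problem on bit strings of length $O(\log^5N)$, with no limit on communication or computation. So $\alpha(C)$ is the exact exponent for every $c>1$. The hard inputs come from the same conformal map.

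**Two Rounds Help, and Further Rounds Help Little.** For $p\in\{1,2\}$ and $c>17$, we give a polynomial-time two-round protocol for succinct ball histograms with error $\mathrm{polylog}(nd)\cdot n^{-1/2+O(1/C)}/\varepsilon$ (Theorem 4.2). Every interactive $\varepsilon$-LDP protocol has error $N^{-1/2+\Omega(1/C)}$ at some radius, already in dimension $O(\log N)$ (Theorem 5.4).

In Euclidean space, the loss in the exponent relative to ordinary histograms is thus $\Theta(1/c)$ with one round and $\Theta(1/c^2)$ with two or more. In particular, no constant slack permits error $\tilde O(1/\sqrt n)$ for the densest ball.

**Learning Halfspaces with a Margin.** For each fixed $\gamma\in(0,1)$, the optimal excess error of one-round agnostic learning of high-dimensional $\gamma$-margin halfspaces is $\tilde\Theta(N^{-(2/\pi)\arctan\gamma})$ (Theorem 6.1). The learner may output a randomized classifier, and we do not bound its running time.

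**What Is Not Settled.** We determine the interactive loss in the exponent only up to a constant factor, and our two-round protocol beats the one-round optimum only for very large $c$. The one-round oracle answers each query efficiently, but we do not know how to search it for a densest ball in polynomial time. Our bounds do not fix the dependence on $\log d$.

### 1.2 Other Related Work

Locally private histograms were refined in [BNST17, BNS18]. Ball counting with slack has been studied with a trusted curator [HY21, AIMN23, ABS24], and so has the densest ball problem [GKM20]. For the $k$-means objective, the extra power of $n$ in local protocols can be removed [CGKM21, CJN21]. Theorem 5.4 shows that for the densest ball it cannot.

The closest general result is due to Edmonds, Nikolov and Ullman [ENU20]. They characterize one-round protocols for linear queries by an approximate factorization norm. Our one-round bounds follow their pattern, in which a factorization gives a protocol and a dual witness gives hard inputs. We supply an explicit factorization and an explicit witness for ball queries, and these have the same exponent.

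We use the random features of Rahimi and Recht [RR07], which were applied to private density estimation in [WNM23]. Passing from a coefficient norm to a supremum norm over a complex domain is an idea from population recovery [MS13, PSW17]. Conformal maps are a classical tool for approximating the sign function; see [EY07].

Our information bounds are variants of those in [DJW13]. The product structure of interactive transcripts is used in [BGMNW16, DR19, JMNR19], and hiding a planted component by matching low moments is standard for statistical queries [DKS17].

Interaction is known to help in local learning [KLNRS08], including for large-margin halfspaces, where Dagan and Feldman [DF20] proved exponential one-round lower bounds. Power series with small coefficients were used to learn such halfspaces in [SSS11].

## 2 Building Blocks

### 2.1 Useful Tools

Running times count real arithmetic, elementary functions and draws from standard distributions at unit cost.

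**One-bit randomizer.** For $u\in[-1,1]$, let $\mathcal R(u)\in\{-1,1\}$ have mean $u\tanh(\varepsilon/2)$. Each outcome has probability between $1/(1+e^\varepsilon)$ and $e^\varepsilon/(1+e^\varepsilon)$, so $\mathcal R$ is $\varepsilon$-LDP.

**Random features.** Let $\xi\in\mathbb R^D$ have independent symmetric $p$-stable coordinates, normalized so that $\mathbb E\,e^{i\langle\xi,u\rangle}=e^{-\|u\|_p^p}$. Let $\phi$ be uniform in $[0,2\pi]$. The function $g(x)=\cos(\lambda^{1/p}\langle\xi,x\rangle/r+\phi)$ satisfies
$$2\,\mathbb E[g(x)g(q)]=\exp\big(-\lambda\|x-q\|_p^p/r^p\big).\tag{1}$$

**Counting labels.** The protocol of [BS15] is one-round and $\varepsilon$-LDP, and runs in time $\mathrm{poly}(n,\log|\mathcal U|)$ on a universe $\mathcal U$. It lists items with frequency estimates, and unlisted items are estimated as $0$. With probability $0.99$, all estimates are within $O(\sqrt{\log(n|\mathcal U|)/N})$.

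**Fact 2.1.** *If each user holds at most $k$ labels from $\mathcal U$, the same guarantee holds for the fraction of users holding each label, with probability $0.98$, error $O(k\sqrt{\log(nk|\mathcal U|)/N})$ and time $\mathrm{poly}(n,k,\log|\mathcal U|)$.*

To see this, let each user pad her set to size $k$ with dummies and submit one random element, and multiply the estimates by $k$. Hoeffding's inequality bounds the sampling error for the at most $nk$ labels that occur.

**Locality-sensitive hashing.** Fix $a>1$ and $p\in\{1,2\}$. There is a polynomial-time hash family under which points within distance $r$ collide with probability at least $p_1$, and points at distance at least $ar$ collide with probability at most $p_2$. Here $p_1,p_2\in(0,1)$ are constants with $\ln(1/p_1)\le 2a^{-p}\ln(1/p_2)$. This is proved in [DIIM04] for $p=1$ and in [AI06] for $p=2$. Concatenating $\lceil4\ln n/\ln(1/p_2)\rceil$ copies and applying a universal hash gives the following.

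**Fact 2.2.** *There is a polynomial-time family with $O(\log n)$-bit values for which these two collision probabilities are at least $P=p_1n^{-8/a^p}$ and at most $2n^{-4}$, respectively.*

### 2.2 An Extremal Kernel

The variable $s$ stands for $\|x-q\|_p^p/r^p$. The kernel is constrained on $E=[0,1]\cup[C,\infty)$. Define $\theta=\pi\alpha(C)$ and
$$u(s)=\frac{s+C/s}{1+C},\qquad v(s)=\arccos u(s),\qquad \psi(s)=\frac{\sqrt C-s}{\sqrt C+s},\qquad w(s)=\frac{\sqrt C}{(s+\sqrt C)^2}.$$
Then $\cos\theta=2\sqrt C/(1+C)=u(\sqrt C)$ and $\psi(1)=-\psi(C)=\tan(\theta/2)$. The map $\psi$ takes the right half-plane onto the unit disk. Also $\psi'=-2w$ and $\int_0^\infty w=1$.

If $\operatorname{Re}s>0$, then $\operatorname{Re}u(s)>0$, and $u(s)\in[1,\infty)$ exactly when $s\in E$. With the principal branch of $\arccos$, the function $v$ therefore has these properties.

- **(V1)** It is analytic on $\{\operatorname{Re}s>0\}\setminus E$, where $0<\operatorname{Re}v<\pi/2$.
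- **(V2)** Its boundary values on the imaginary axis have real part $\pi/2$. Its boundary values on the two sides of $E\setminus\{0\}$ are $\pm i\operatorname{arccosh}u(s)$.
- **(V3)** It is real on $(1,C)$, with maximum $\theta$ at $s=\sqrt C$.

**Lemma 2.3.** *There are constants $A,A'\ge1$ with the following property. For $M\ge1$, put*
$$\eta_M=A\sqrt M\,e^{-M\theta},\qquad \Gamma_M=A'\eta_M\,e^{M\pi/2}.$$
*There is a function $K:[0,\infty)\to[0,1]$ with $K\ge1-\eta_M$ on $[0,1]$ and $K\le\eta_M$ on $[C,\infty)$, such that:*

1. *$K(s)=\int_0^\infty e^{-\lambda s}a(\lambda)\,d\lambda$ for a real function $a$ with $\|a\|_1\le\|(1+\lambda)a\|_2\le\Gamma_M$.*
2. *$K(s)=J(\psi(s))$ for a real power series $J(t)=\sum_j a_jt^j$ with $\sum_j|a_j|\le\Gamma_M$ and $J(t)+J(-t)=1$.*

*The constants are uniform for $C$ in a compact subset of $(1,\infty)$.*

*Proof.* Let $F=\cosh(Mv)$. Since $\cosh$ is even, (V2) shows that $F$ extends continuously across $E$. By Morera's theorem it is analytic on the whole right half-plane, and there $|F|\le e^{M\pi/2}$. On $E\setminus\{0\}$ it takes values in $[-1,1]$, and on $(1,C)$ it is at least $e^{Mv}/2$. Define
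$$Z=\int_0^\infty(1+F)\,w,\qquad K(s)=\frac1Z\int_0^\infty\big(1+F(s+x)\big)\,w(s+x)\,dx.$$
On $[0,\infty)$ the function $K$ decreases from $1$ to $0$. Both $1-K(1)$ and $K(C)$ are at most $2/Z$.

By (V3) and smoothness, $v\ge\theta-O(1/M)$ on an interval of length $\Omega(1/\sqrt M)$ around $\sqrt C$. Hence $Z=\Omega(e^{M\theta}/\sqrt M)$, and $2/Z\le\eta_M$ for a suitable $A$.

For Part 1, note that $K$ is analytic on the right half-plane with $K'=-(1+F)w/Z$. For $x\ge0$ we have $|s+\sqrt C+x|^2\ge|s+\sqrt C|^2+x^2$. It follows that
$$|K(s)|+|K'(s)|=O\Big(\frac{e^{M\pi/2}}{Z\,|s+\sqrt C|}\Big).$$
Thus $K$ and $K'$ have $L^2$ norm $O(e^{M\pi/2}/Z)$ on every vertical line in the half-plane. By the Paley–Wiener theorem, each is the Laplace transform of a function on $(0,\infty)$ with $L^2$ norm $O(e^{M\pi/2}/Z)$. If $a$ is the function for $K$, then by uniqueness $-\lambda a$ is the function for $K'$. This bounds $\|(1+\lambda)a\|_2$, and Cauchy–Schwarz gives $\|a\|_1\le\|(1+\lambda)a\|_2$. The function $a$ is real because $K$ is real on the real axis. The formula extends to $s=0$ by continuity.

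For Part 2, the function $J=K\circ\psi^{-1}$ is analytic in the disk, with $J'(\psi(s))=(1+F(s))/(2Z)$. Parseval's identity gives $\sum_jj^2a_j^2\le(e^{M\pi/2}/Z)^2$, so $\sum_{j\ge1}|a_j|=O(e^{M\pi/2}/Z)$. The substitution $s\mapsto C/s$ preserves $F$ and negates $\psi$, so $J'$ is even. Together with $J(1)=1$ and $J(-1)=0$, this gives $J(t)+J(-t)=1$ and $a_0=1/2$. ∎

For an efficient protocol we need a finite mixture.

**Lemma 2.4.** *In time $\mathrm{poly}(e^M)$ one can compute $\tilde K(s)=\sum_j\tilde a_je^{-\lambda_js}$, with $\lambda_j>0$ and $\sum_j|\tilde a_j|\le\Gamma_M$, such that for all $s\ge0$,*
$$\mathbf 1[s\le1]-5\eta_M\le\tilde K(s)\le\mathbf 1[s<C]+5\eta_M.\tag{2}$$

*Proof.* Let $\zeta=\eta_M/\Gamma_M$. By Cauchy–Schwarz, the mass of $|a|$ outside $[\zeta^2,\zeta^{-2}]$ is at most $2\zeta\Gamma_M=2\eta_M$. Discard it. Round each remaining $\lambda$ to a geometric grid $(\lambda_j)$ of ratio at most $e^\zeta$ in that interval, which changes $e^{-\lambda s}$ by at most $\zeta$. So some admissible coefficients satisfy (2) with $4\eta_M$ in place of $5\eta_M$.

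Now impose this stronger condition only at $1$, at $C$, and on a geometric grid of ratio at most $e^\zeta$ spanning $[\zeta^3,\zeta^{-3}]$. This is a feasible linear program of size $\mathrm{poly}(1/\zeta)$. Any solution varies by at most $\zeta\Gamma_M=\eta_M$ between adjacent grid points, on $[0,\zeta^3]$, and on $[\zeta^{-3},\infty)$. It therefore satisfies (2). ∎

## 3 Efficient One-Round Construction with the Optimal Exponent

Let $\sigma=\sqrt{\ln(2d/\beta)/N}$. We may assume $\sigma\le e^{-\pi/2}$, since otherwise the error bound below is trivial.

> **Algorithm 1: One-round ball oracle**
>
> 1. Set $M=\frac2\pi\ln(1/\sigma)$. Compute $\tilde K$ from Lemma 2.4, and let $\Gamma=\sum_j|\tilde a_j|$.
> 2. Independently for each user $i$, the public coins choose an index $j_i$ with probability $|\tilde a_{j_i}|/\Gamma$, and then a feature $g_i$ as in (1) with $\lambda=\lambda_{j_i}$.
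> 3. User $i$ sends $y_i=\mathcal R(g_i(x_i))$.
> 4. On query $q$, the server returns
> $$\hat f(q)=\frac{2\Gamma\coth(\varepsilon/2)}{n}\sum_{i=1}^n\operatorname{sign}(\tilde a_{j_i})\,y_i\,g_i(q).$$

Since $e^M\le\mathrm{poly}(n)$, the setup and each query take time $\mathrm{poly}(n,\log d)$.

**Theorem 3.1 (Privacy).** *Algorithm 1 is $\varepsilon$-LDP.*

*Proof.* For every value of the public coins, each user applies $\mathcal R$ once to a number in $[-1,1]$. ∎

**Theorem 3.2 (Error).** *Let $1\le p\le2$ and $c>1$. For every radius and every data set, with probability at least $1-\beta$, Algorithm 1 is a ball oracle with error*
$$O\Big(\sqrt{\log n}\,\big(\ln(2d/\beta)/N\big)^{\alpha(C)}\Big).$$

*Proof.* By (1), $\mathbb E\hat f(q)=\frac1n\sum_i\tilde K(\|x_i-q\|_p^p/r^p)$. By (2), this lies between $f(B(q,r))-5\eta_M$ and $f(B(q,cr))+5\eta_M$.

The estimate is an average of $n$ independent terms of magnitude $O(\Gamma_M/\varepsilon)$. By Hoeffding's inequality and a union bound, with probability $1-\beta$ all $d$ estimates are within $O(\Gamma_M\sigma)$ of their means. Our choice of $M$ gives $\Gamma_M\sigma=A'\eta_M$ and $\eta_M=A\sqrt M\,\sigma^{2\theta/\pi}$, where $M=O(\log n)$. ∎

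## 4 The Two-Round Protocol

Hashing into $L$ tables locates every heavy ball, but determines its mass only up to a factor of about $L$. A second round could measure the located balls directly. The obstacle is that one user may lie in very many of them.

We therefore measure only those balls that are heavy relative to their surroundings, and these overlap little. For any other ball, the surroundings contain so much mass that a crude overestimate is already a valid answer.

Let $p\in\{1,2\}$, $c>17$ and $R=cr/17$. Use Fact 2.2 with $a=c/17$, and set $L=\lceil(2\ln d+5)/P\rceil$. We may assume $n\ge\max(L,100)$, since otherwise the error bound below is trivial.

A *bucket* is the set of users sharing a hash value in one table. Its *weight* $\omega$ is the fraction of users in it.

> **Algorithm 2: Two-round succinct ball histogram**
>
> 1. Draw public hash functions $h_1,\dots,h_L$.
> 2. *Round one.* Apply Fact 2.1 with privacy $\varepsilon/2$. A user with item $x$ holds the labels $(j,h_j(x))$ and $(j,h_j(x),m,I)$, for every table $j$, coordinate $m$, and proper dyadic interval $I$ containing that coordinate of $x$.
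> 3. These counts estimate each bucket weight, and each quantity "fraction of users in this bucket whose $m$-th coordinate is at most $t$." Let $\Delta_1$ be the resulting error bound.
> 4. Keep the buckets with estimated weight $\hat\omega\ge10\Delta_1$. Give each a center $z$: in every coordinate, binary search for a $t$ whose estimate is at least $\hat\omega/2$ while that of $t-1$ is smaller. Write $\hat\omega_z$ for the estimated weight. Different buckets give different list entries.
> 5. Call $z$ *dominant* if $\sum_{z':\,\|z'-z\|_p\le10R}\hat\omega_{z'}\le4L^2\hat\omega_z$.
> 6. *Round two.* Apply Fact 2.1 with privacy $\varepsilon/2$ and $k=4L^2$. A user's labels are the dominant centers within distance $5R$ of her item.
> 7. The value of a dominant $z$ is its round-two estimate. The value of any other $z$ is $2L\hat\omega_z$. Answer a query $q$ using the centers within distance $4R$ of it.

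In round one a user holds $O(L\log d)$ labels, and each estimate in Step 3 is a sum of at most $b\le\log d$ counts. Writing $\Delta_2$ for the error bound of round two, we get
$$\Delta_1=O\big(L\log^2d\,\sqrt{\log(nd)/N}\big),\qquad\Delta_2=O\big(L^2\sqrt{\log(nd)/N}\big).$$
All steps take time $\mathrm{poly}(n,\log d)$.

**Theorem 4.1 (Privacy).** *In Step 6 no item has more than $4L^2$ labels, and Algorithm 2 is $\varepsilon$-LDP.*

*Proof.* The dominant centers within $5R$ of an item are within $10R$ of each other. Apply the definition of dominance to the one with the least $\hat\omega_z$. This shows that there are at most $4L^2$ of them. Privacy follows by composing the two rounds. ∎

**Theorem 4.2 (Error).** *Let $p\in\{1,2\}$ and $c>17$. For every radius and every data set, with probability at least $0.9$, Algorithm 2 outputs a succinct ball histogram with error*
$$\eta=\mathrm{polylog}(nd)\cdot\frac{n^{16(17/c)^p}}{\varepsilon\sqrt n}.$$
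*The center of largest value, or any point if the list is empty, is then a densest ball with error $2\eta$.*

*Proof.* We condition on three events.

- Both rounds meet their error bounds. This fails with probability at most $0.04$.
- Every two points of $\mathcal V$ within distance $r$ collide in some table. This fails with probability at most $d^2e^{-PL}<0.01$.
- No two users at distance at least $R$ share a bucket. This fails with probability at most $n^2Ln^{-4}\le0.01$.

A kept bucket then has $\omega\ge9\Delta_1$ and $\omega/2\le\hat\omega\le2\omega$.

*Centers.* Consider a kept bucket with center $z$, and fix a coordinate. The users of the bucket weakly below $z$ in this coordinate have mass at least $\omega/2-\frac32\Delta_1\ge\omega/3$. The same holds for those weakly above.

Let $x$ be an item in the bucket. In each coordinate, at least a third of the bucket is at least as far from $x$ as $z$ is. Summing over coordinates, $\|z-x\|_p^p$ is at most three times the average of $\|x'-x\|_p^p$ over items $x'$ in the bucket. Hence the bucket lies in $B(z,3R)$.

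*No value is too large.* We claim that the value of $z$ is at most $f(B(z,13R))+\Delta_2$. This is immediate if $z$ is dominant. Otherwise, every bucket whose center is within $10R$ of $z$ lies in $B(z,13R)$, and each user is in $L$ buckets. Therefore
$$4L^2\hat\omega_z<\sum_{\|z'-z\|_p\le10R}\hat\omega_{z'}\le2L\,f(B(z,13R)),$$
which proves the claim. Since $4R+13R=cr$, we obtain $\hat f(q)\le f(B(q,cr))+\Delta_2$.

*Some value is large enough.* All answers are at least $-\Delta_2$, so consider a query with $f(B(q,r))\ge11L\Delta_1$. Every user in $B(q,r)$ collides with $q$ in some table. Hence one bucket contains users of $B(q,r)$ with total mass at least $f(B(q,r))/L$. This bucket is kept, and its center $z$ is within $3R+r\le4R$ of $q$.

If $z$ is dominant, then $B(q,r)\subseteq B(z,5R)$, so its value is at least $f(B(q,r))-\Delta_2$. Otherwise its value is $2L\hat\omega_z\ge L\omega\ge f(B(q,r))$.

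The error is thus at most $11L\Delta_1+\Delta_2$, and $L=O(n^{8(17/c)^p}\log d)$. The statement about the densest ball follows from the two bounds on values. ∎

## 5 Lower Bounds on the Error

We prove both lower bounds for the densest ball problem on $\mathcal V=\{0,1\}^D$, allowing the output center to be any real point. Padding with zeros extends them to all larger grids.

**Our technique.** Users receive noisy copies of a hidden string $q$, at a random noise level. Each Fourier coefficient of the resulting distribution is a Laplace transform of the law of the noise level. So we seek two laws on $E$ that have nearly equal Laplace transforms but give different mass to $[0,1]$.

Both data distributions then depend on $q$. An interactive protocol could first learn $q$ and then ask about it, which explains why a second round helps. For the interactive bound we compare with the uniform distribution instead.

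### 5.1 Indistinguishable Families

Let $U$ be uniform on $\{0,1\}^D$, let $\chi_S(x)=(-1)^{\sum_{j\in S}x_j}$, and let $\bar q$ be the complement of $q$. For $t\in[-1,1]$, let $T_{q,t}$ be the law of $q$ after flipping each bit independently with probability $(1-t)/2$. The mean of $\chi_S$ under $T_{q,t}$ is $t^{|S|}\chi_S(q)$.

Call two families of distributions $(P_q)$ and $(P_q')$ *close* if there are numbers $m_S$ such that, for all $q$ and $S$,
$$\mathbb E_{P_q}\chi_S-\mathbb E_{P'_q}\chi_S=m_S\,\chi_S(q),\qquad|m_S|\le\frac1{30\sqrt N}.$$

**Lemma 5.1.** *Let $(P_q)$ and $(P'_q)$ be close. Let $\Pi_q$ and $\Pi'_q$ be the laws of the server's view when items are drawn independently from $P_q$ and $P'_q$. Then $\mathbb E_{q\sim U}\,\mathrm{TV}(\Pi_q,\Pi'_q)\le0.1$ in each of these cases:*

1. *The protocol is one-round and $(\varepsilon,\delta)$-LDP, with $\delta\le1/(100n)$.*
2. *The protocol is interactive and $\varepsilon$-LDP, and $P'_q=U$ for all $q$.*

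*Proof.* Fix the public coins. Let $g$ take values in $[e^{-\varepsilon},e^\varepsilon]$. Since $m_\emptyset=0$, Parseval's identity gives
$$e^\varepsilon\,\mathbb E_q\big(\mathbb E_{P_q}g-\mathbb E_{P'_q}g\big)^2\le\frac{e^\varepsilon(e^\varepsilon-1)^2}{900N}\le\frac{0.01}n.\tag{3}$$

*Case 1.* Fix an item $x_0$. Clip each probability $Q_i(y\mid x)$ to within a factor $e^{\pm\varepsilon}$ of $Q_i(y\mid x_0)$. This removes mass at most $\delta$ and adds mass at most $\delta$. Restore total mass one while staying within the same bounds. This standard truncation moves $Q_i(x)$ by at most $\delta$ in total variation, so it moves each view by at most $0.01$.

Now $Q_i(y\mid x)=g_y(x)Q_i(y\mid x_0)$, with $g_y$ as in (3). The KL divergence between the two laws of user $i$'s message is at most their $\chi^2$ divergence, which is at most
$$e^\varepsilon\sum_yQ_i(y\mid x_0)\big(\mathbb E_{P_q}g_y-\mathbb E_{P'_q}g_y\big)^2.$$
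Given $q$, the messages are independent. By (3), the total KL divergence averages at most $0.01$. Pinsker's and Jensen's inequalities bound the average distance by $\sqrt{0.005}+0.02<0.1$.

*Case 2.* Write $\Pi'$ for the law of the transcript under $U$. Users have independent private coins, so the probability of a transcript $\pi$ factors as $\Pi'(\pi)\prod_ig_{i,\pi}(x_i)$ with $\mathbb E_Ug_{i,\pi}=1$. By privacy, $g_{i,\pi}$ takes values in $[e^{-\varepsilon},e^\varepsilon]$.

Put $\Delta_i=\mathbb E_{P_q}g_{i,\pi}-1$, so that $\Pi_q(\pi)=\Pi'(\pi)\prod_i(1+\Delta_i)$. The numbers $\Pi'(\pi)(1+\Delta_i)$ give the law of the transcript when only user $i$ draws from $P_q$. Hence $\mathbb E_{\pi\sim\Pi'}\Delta_i=0$. Using $-\ln(1+\Delta)\le-\Delta+\Delta^2/(1+\Delta)$, we get
$$\mathrm{KL}(\Pi'\,\|\,\Pi_q)\le e^\varepsilon\sum_i\mathbb E_{\pi\sim\Pi'}\Delta_i^2.$$
Because $\Pi'$ does not depend on $q$, (3) bounds the average of this by $0.01$. Apply Pinsker's inequality as before. ∎

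We also need three facts about balls. First, we may assume that the output $z$ lies in $[0,1]^D$, since clamping does not increase its distance to any item.

Second, $\|x-z\|_p^p$ is an affine function of $x\in\{0,1\}^D$, so balls have VC dimension at most $D+1$. With probability $0.99$, the frequency of every ball in an independent sample is therefore within $O(\sqrt{D/n})$ of its probability.

Third, for $t\in[0,1]$,
$$\mathbb E_{x\sim T_{q,t}}\|x-z\|_p^p\ \ge\ \max\Big\{\frac{1-t^2}4\,D,\ \ \frac{1+t}2\,\|z-q\|_p^p\Big\}.\tag{4}$$
The first bound holds because $|x_j-z_j|^p\ge|x_j-z_j|^2$, whose mean is at least the variance of $x_j$. The second counts only the unflipped bits. By Hoeffding's inequality, $\|x-z\|_p^p$ deviates from its mean by $hD$ in a given direction with probability at most $e^{-2h^2D}$.

### 5.2 Main Result

The next lemma is the counterpart of Lemma 2.3. We prove it in Section 5.3. Call a function *admissible* if it is analytic on $\operatorname{Re}s>0$, continuous and of modulus at most $1$ on $\operatorname{Re}s\ge0$, and real on $[0,\infty)$.

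**Lemma 5.2.** *For all $C>1$ and $M\ge1$ there are probability measures $\mu_0,\mu_1$ on $[0,1]\cup[C,\infty)$ such that*
$$\Big|\int g\,d\mu_0-\int g\,d\mu_1\Big|\le\pi e^{-M\pi/2}\quad\text{for every admissible }g,$$
$$\mathsf{gap}:=\mu_0([0,1])-\mu_1([0,1])\ \ge\ \frac17\sqrt{\frac{\sin\theta}M}\;e^{-M\theta}-e^{-M\pi/2}.$$

Choose $M$ so that $\pi e^{-M\pi/2}=1/(30\sqrt N)$. We will apply the lemma with a parameter $C'=C+O(1/\ln N)$ in place of $C$. Since $\alpha$ is smooth and $\alpha(C)<1/2$, for large $N$ this gives
$$\mathsf{gap}=\Omega\big(N^{-\alpha(C)}/\sqrt{\log N}\big).\tag{5}$$
For an admissible function $t(s)$, define
$$P_q=\frac12\int T_{q,t(s)}\,d\mu_0(s)+\frac12\int T_{\bar q,t(s)}\,d\mu_1(s).\tag{6}$$
The families $(P_q)$ and $(P_{\bar q})$ are close. Indeed, $m_S=0$ when $|S|$ is even. When $|S|$ is odd, $m_S=\int t^{|S|}\,d(\mu_0-\mu_1)$, and $t^{|S|}$ is admissible.

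**Theorem 5.3 (One round).** *Fix $1\le p\le2$ and $c>1$, and let $N$ be sufficiently large. There are $D=O(\log^5N)$ and $r>0$ with the following property. Suppose that a one-round $(\varepsilon,\delta)$-LDP protocol with $\delta\le1/(100n)$ finds, on every data set in $\{0,1\}^D$, a densest ball with error $\eta$ with probability at least $2/3$. Then*
$$\eta=\Omega\big(N^{-\alpha(C)}/\sqrt{\log N}\big).$$

*Proof.* Set
$$\kappa=1+\frac1{\ln N},\quad C'=\kappa^3C,\quad\tau=\frac{\kappa-1}{8C'},\quad D=\Big\lceil\frac{\ln N}{2(\kappa-1)^2\tau^2}\Big\rceil,\quad r^p=\kappa\tau D.$$
Use (6) with $t(s)=e^{-2\tau s}$. A deviation of $(\kappa-1)\tau D$ in a given direction now has probability at most $1/N$. Note that $(cr)^p=\kappa C\tau D$. For $x\sim T_{q,t(s)}$ we have three estimates.

- If $s\le1$, the mean of $\|x-q\|_p^p$ is at most $\tau D$. So $x\in B(q,r)$ with probability at least $1-1/N$.
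- If $s\ge C'$, then $(1-t^2)/4\ge\tau C'/(1+4\tau C')\ge\kappa^2C\tau$. By (4), any fixed ball of radius $cr$ contains $x$ with probability at most $1/N$.
- If $\|z-q\|_p^p\ge D/4$, then for every $s$ the mean in (4) is at least $D/8\ge\kappa^2C\tau D$. So $x\in B(z,cr)$ with probability at most $1/N$.

It follows that
$$P_q(B(q,r))\ge\tfrac12\mu_0([0,1])-\tfrac1N,$$
while for every $z$ with $\|z-q\|_p^p\ge D/4$,
$$P_q(B(z,cr))\le\tfrac12\mu_1([0,1])+\tfrac1N.$$

By (5), both $1/N$ and $\sqrt{D/n}$ are $o(\mathsf{gap})$. Suppose that $\eta\le\mathsf{gap}/4$. Then on data from $P_q$, the output satisfies $\|z-q\|_p^p<D/4$ with probability at least $0.65$. On data from $P_{\bar q}$, it satisfies $\|z-\bar q\|_p^p<D/4$ with probability at least $0.65$.

These two events are disjoint, because $\|z-q\|_p^p+\|z-\bar q\|_p^p\ge D/2$. The two views are thus at distance at least $0.3$ for every $q$, contradicting Lemma 5.1. Hence $\eta>\mathsf{gap}/4$. ∎

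### 5.3 Proof of Lemma 5.2

Restrict $v$ to the open first quadrant. It extends continuously to the closed quadrant with the origin removed. Define
$$\Lambda(s)=e^{-Mv(s)}w(s),\qquad d\nu=-\operatorname{Im}\Lambda(s)\,ds\quad(s>0).$$
By (V1), $|\Lambda|\le|w|$, so $\nu$ has total variation at most $1$. By (V3), $\nu$ is supported on $E$.

Let $g$ be admissible. The function $g\Lambda$ is bounded near $0$ and is $O(|s|^{-2})$ at infinity. Cauchy's theorem therefore moves its integral from the positive real axis to the positive imaginary axis. There $|\Lambda|=e^{-M\pi/2}|w|$ by (V2). Since $g$ is real on the real axis,
$$\Big|\int g\,d\nu\Big|\le\Big|\int_0^{i\infty}g\Lambda\,ds\Big|\le e^{-M\pi/2}\int_0^\infty\frac{\sqrt C\,dx}{C+x^2}=\frac\pi2e^{-M\pi/2}.\tag{7}$$

Next, $\nu([0,1])=-\operatorname{Im}\int_0^{\sqrt C}\Lambda\,ds$. Replace this path by the segment from $0$ to $i\sqrt C$, followed by the arc $s=\sqrt Ce^{i\phi}$ with $\phi$ decreasing from $\pi/2$ to $0$. The segment contributes at most $\frac\pi4e^{-M\pi/2}$ in modulus. On the arc,
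$$v=\arccos(\cos\theta\cos\phi)\in[\theta,\pi/2],\qquad w\,ds=\frac{i\,d\phi}{4\cos^2(\phi/2)}.$$
The integrand has constant phase along the arc, so
$$\nu([0,1])\ge\frac14\int_0^{\pi/2}e^{-Mv}\,d\phi-e^{-M\pi/2}.$$
We have $dv/d\phi=\cos\theta\sin\phi/\sin v\le\phi/\sin\theta$, and hence $v\le\theta+\phi^2/(2\sin\theta)$. Integrating only over $\phi\le\sqrt{\sin\theta/M}$ shows that the first term is at least $\frac14e^{-1/2}\sqrt{\sin\theta/M}\,e^{-M\theta}$. Note that $\frac14e^{-1/2}>\frac17$.

Finally, let $\mu_0$ and $\mu_1$ be the positive and negative parts of $\nu$, each completed to a probability measure by an atom at $C$. Then $\mathsf{gap}=\nu([0,1])$ and
$$\int g\,d(\mu_0-\mu_1)=\int g\,d\nu-g(C)\,\nu(E).$$
Apply (7) to $g$ and to the constant function $1$. ∎

### 5.4 Any Number of Rounds

**Theorem 5.4 (Interactive protocols).** *Fix $1\le p\le2$ and $c>1$, and let $N$ be sufficiently large. There are $D=O(\log N)$ and $r>0$ with the following property. Suppose that an interactive $\varepsilon$-LDP protocol finds, on every data set in $\{0,1\}^D$, a densest ball with error $\eta$ with probability at least $2/3$. Then*
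$$\eta=\Omega\big(N^{-1/2+1/(200C+2)}\big).$$

*Proof.* Put $\eta_0=e^{-D/16}$, $t=1-1/(16C)$ and $r^p=D/(16C)$. Let $D$ be the least integer with $\eta_0^{1+1/(100C)}\le1/(30\sqrt N)$. Then $\eta_0=\Theta(N^{-1/2+1/(200C+2)})$ and $\sqrt{D/n}=o(\eta_0)$. Define
$$P_q(x)=2^{-D}\Big(1+\eta_0\sum_{|S|>D/100}t^{|S|}\chi_S(q)\chi_S(x)\Big).$$
There are at most $e^{0.057D}\le1/\eta_0$ sets with $|S|\le D/100$. Hence $P_q=\eta_0T_{q,t}+W_q$ with $0\le W_q\le2U$, and $P_q$ is a probability distribution. Since $t^{D/100}\le\eta_0^{1/(100C)}$, the family $(P_q)$ is close to the constant family $U$.

Under $T_{q,t}$ the mean of $\|x-q\|_p^p$ is $r^p/2$. Markov's inequality gives $P_q(B(q,r))\ge\eta_0/2$.

On the other hand, $(cr)^p=D/16$. Applying (4) with $t=0$ gives $U(B(z,cr))\le e^{-9D/128}=o(\eta_0)$ for every $z$. If $\|z-q\|_p^p\ge D/8$, the mean in (4) is at least $31D/256$, so $T_{q,t}(B(z,cr))=e^{-\Omega(D)}$. For such $z$ we conclude that $P_q(B(z,cr))=o(\eta_0)$.

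Suppose that $\eta\le\eta_0/4$. On data from $P_q$, the output then satisfies $\|z-q\|_p^p<D/8$ with probability at least $0.65$. On uniform data, the output is independent of $q\sim U$, and this event has probability at most $e^{-D/32}$. This contradicts Lemma 5.1. ∎

## 6 Learning Halfspaces with a Margin

Each user now holds an independent example $(x,\ell)$ from an unknown distribution, where $x$ is a Euclidean unit vector and $\ell\in\{-1,1\}$. Let
$$\mathrm{OPT}_\gamma=\min_{\|q\|_2=1}\Pr[\ell\langle q,x\rangle<\gamma].$$
The *excess error* of a classifier, which may be randomized, is its probability of misclassification minus $\mathrm{OPT}_\gamma$.

**Theorem 6.1.** *Fix $\gamma\in(0,1)$, let $\alpha_\gamma=\frac2\pi\arctan\gamma$, and let $N$ be sufficiently large.*

1. *In every dimension, a one-round $\varepsilon$-LDP protocol with one-bit reports achieves excess error $N^{-\alpha_\gamma}\,\mathrm{polylog}(N)$ with probability $0.9$.*
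2. *In dimension at least $2\ln^3N$, any excess error that a one-round $(\varepsilon,\delta)$-LDP protocol with $\delta\le1/(100n)$ guarantees with probability $2/3$ is $\Omega(N^{-\alpha_\gamma}/\sqrt{\log N})$.*

*Proof.* Choose $C$ so that $\psi(1)=\gamma$. Then $\theta=2\arctan\gamma$ and $\alpha(C)=\alpha_\gamma$. Changing $\gamma$ by $O(1/\ln N)$ changes $N^{-\alpha_\gamma}$ by a constant factor.

*Part 1.* Apply a public Gaussian projection to $O(\log^3N)$ dimensions, and normalize the image of $x$ to a unit vector $x'$. The projection preserves the norms and the inner product of any two fixed unit vectors to within $1/\ln N$, except with probability $1/(100N)$. Let $\mathcal N$ be a $(1/\ln N)$-net of the new sphere, with $\log|\mathcal N|=\mathrm{polylog}(N)$. By Markov's inequality, with probability $0.99$ some $q\in\mathcal N$ has
$$\Pr[\ell\langle q,x'\rangle<\gamma']\le\mathrm{OPT}_\gamma+1/N,\qquad\text{where }\gamma'=\gamma-O(1/\ln N).$$

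Take $J$ from Lemma 2.3 for the margin $\gamma'$, with $e^{M\pi/2}=\sqrt N$. Let $h_q$ predict $+1$ with probability $J(\langle q,x'\rangle)$. Since $J(t)+J(-t)=1$, its accuracy is $\mathbb E\,J(\langle q,\ell x'\rangle)$. For the point $q$ above, this is at least $1-\mathrm{OPT}_\gamma-1/N-\eta_M$.

It remains to estimate these accuracies. Let $\Gamma=\sum_j|a_j|$ and define the unit vectors
$$\Phi(y)=\bigoplus_j\sqrt{|a_j|/\Gamma}\;y^{\otimes j},\qquad\Psi(q)=\bigoplus_j\operatorname{sign}(a_j)\sqrt{|a_j|/\Gamma}\;q^{\otimes j}.$$
They satisfy $J(\langle q,y\rangle)=\Gamma\langle\Phi(y),\Psi(q)\rangle$. The public coins give user $i$ a standard Gaussian linear functional $G_i$, and she sends $\mathcal R(\operatorname{sign}G_i(\Phi(\ell_ix_i')))$.

Multiply her bit by $\sqrt{\pi/2}\,\Gamma\coth(\varepsilon/2)\,G_i(\Psi(q))$. The product is an unbiased estimate of the accuracy of $h_q$, and it is subgaussian with parameter $O(\Gamma/\varepsilon)$. With probability $0.99$, its average over users is within $O(\Gamma\sqrt{\log|\mathcal N|/N})=\eta_M\,\mathrm{polylog}(N)$ of the truth for all $q\in\mathcal N$. Output the classifier with the best estimate.

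*Part 2.* Choose $C'$ so that its map $\psi$ has $\psi(1)=\gamma+1/\ln N$. Use (6) with the admissible function $t=\psi$, in dimension $D\ge2\ln^3N$. Identify bit strings with vectors in $\{\pm1/\sqrt D\}^D$. A user draws $x\sim P_q$ and a uniform sign $\ell$, and holds the example $(\ell x,\ell)$. Her message is then an $(\varepsilon,\delta)$-LDP function of $x$, so Lemma 5.1 applies.

The mean of $\langle q,x\rangle$ is at least $\gamma+1/\ln N$ in the first part of (6) when $s\le1$, and in the second part when $s\ge C'$. These cases have total probability $\frac12+\frac12\mathsf{gap}$. By Hoeffding's inequality,
$$\mathrm{OPT}_\gamma\le\tfrac12-\tfrac12\mathsf{gap}+\tfrac1N.$$
A classifier with excess error at most $\mathsf{gap}/4$ therefore errs with probability below $1/2$.

Replacing $q$ by $\bar q$ amounts to negating all labels, so no classifier errs with probability below $1/2$ in both cases. A learner with this excess error would make the two views differ by at least $1/3$ for every $q$. This contradicts Lemma 5.1, and (5) completes the proof. ∎
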